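# The Minimax Regret of Pooled Bandits That Replicate under Carryover, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms in digital health trials often pool the data of $n$ individuals to form one policy, which is applied to everyone at each of $T$ decision times. Zhang, Closser, Trella and Murphy asked how much regret such an algorithm must accept if its policies are to replicate across trials. We answer this question, up to factors polylogarithmic in $nT$, for bounded rewards and fixed finite context and action spaces. Replicability is required under arbitrary carryover of an individual's past treatments. Regret is measured per individual, after the first decision time, and only in stationary environments. If policies must replicate to within a small tolerance $\rho\gg n^{-1/2}$, the minimax regret is $T^{2/3}/(\rho\sqrt n)$ as soon as there are three actions or two contexts. With two actions and no context it is $\sqrt T/(\rho\sqrt n)$, the rate of the known trade-off between regret and instability. If instead the average reward must replicate to within a small $\rho\gg\sqrt{T/n}$, the two rates become $T^{7/6}/(\rho\sqrt n)$ and $T/(\rho\sqrt n)$. Well below these thresholds on $\rho$, regret is linear in $T$.

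## 1. Introduction

Digital health trials increasingly let a bandit algorithm decide which prompt each participant receives. One participant supplies little signal, so the algorithm typically pools everyone's data and updates a single policy. A second trial, run on a fresh sample, may then learn a different policy.

Zhang, Closser, Trella and Murphy [16] showed that when the algorithm's reward model is wrong, these differences can make even the average reward an inconsistent estimator. They call an algorithm *replicable* if independent trials learn nearly the same policies, uniformly over a class of environments. Under replicability and further regularity conditions, they prove consistency and asymptotic normality of standard estimators. Their first open question is what this requirement does to regret.

Recent work on stationary bandits suggests an answer [5, 15]. With $n$ individuals and $T$ decision times, unconstrained regret per individual is of order $\sqrt{T/n}$, and holding allocations stable to within $\rho$ multiplies it by $1/\rho$. On this view, replicability to a fixed tolerance costs a constant factor.

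In this work we show that this answer is right for two actions without context and wrong for every larger finite design. Replicability is meant to protect a trial when the stationary model fails, and the framework of [16] lets rewards depend on an individual's past treatments. Protection against this carryover has a polynomial cost, which must be paid even when no carryover is present.

| What must replicate to within $\rho$ | Two actions, no context | At least three actions or two contexts | Range of $\rho$ |
|---|---|---|---|
| Policies, in stationary environments | $\sqrt T/(\rho\sqrt n)$ | $\sqrt T/(\rho\sqrt n)$ | $\rho\gg(nT)^{-1/2}$ |
| Policies, in all environments | $\sqrt T/(\rho\sqrt n)$ | $T^{2/3}/(\rho\sqrt n)$ | $\rho\gg n^{-1/2}$ |
| Average reward, in all environments | $T/(\rho\sqrt n)$ | $T^{7/6}/(\rho\sqrt n)$ | $\rho\gg\sqrt{T/n}$ |

*Table 1. Minimax stationary regret per individual after the first decision time, for $\rho$ below and $T$ above absolute constants. Rates and ranges omit polylogarithmic factors. Below each range, regret is linear in $T$. The first row is the known trade-off in the present notation.*

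These results concern algorithms that apply one common policy to all individuals, as in [16]. The carryover may last for the whole trial. Our bounds hold for finite $n$ and $T$, whereas [16] fixes $T$ and lets $n$ grow. Corollary 5.3 restates them under the asymptotic definitions of [16] with a growing horizon.

### 1.1 Relationship to existing literature

The closest lower bounds are those of Chen and Lu [5] and Wang, Ye and Zhong [15]. For a stationary bandit with $N$ pulls, they show that worst-case regret times the worst-case standard deviation of a pull count is at least of order $N^{3/2}$, unless regret is linear. They also give nearly matching algorithms. Taking $N=nT$ and a standard deviation of $\rho N$ gives the first row of Table 1. Our lower bound for policies exceeds this rate by $T^{1/6}$, up to a logarithm.

A second line of work asks for identical outputs from two runs that share a random seed [11]. It covers stochastic bandits [6, 9, 13] and online learning with time-varying input distributions [2]. These papers do not allow carryover, and in minimax form their lower bounds grow as the square root of the horizon. Guo and Xu [10] study the convergence of bandit policies under misspecified reward models, also without carryover.

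The exponent $2/3$ is familiar from bandits with switching costs [7] and from truthful pay-per-click auctions [4, 8]. The auction results are the nearer analogy, since there too a constraint imposed on all inputs raises regret on stochastic inputs. In both settings the cost already appears with two arms.

We borrow several tools. Interpolating between two environments is the standard route to replicability lower bounds [5, 11]; what is new here is a shorter interpolation that passes through environments with carryover. Our general algorithm uses inverse gap weighting [1, 14] and the importance-weighted martingales of [16, 17]. Its design follows the idea of Lipschitz extensions in differential privacy [12], which are accurate on well-behaved data and stable on all data.

## 2. Problem Setting

### 2.1 Observed data and bandit algorithm

The context space $\mathcal X$ is finite, and the action space is $\{1,\dots,K\}$ with $K\ge2$. A pair $(x,a)$ is a *cell*. We call $K=2$, $|\mathcal X|=1$ the *two-arm design*, and every other case a *larger design*. For example, deciding whether to send a prompt, with morning or evening as the context, is a larger design.

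At time $t\in\{1,\dots,T\}$, the algorithm forms a policy $\pi_t$ from the full histories of all $n$ individuals. Individual $i$ presents a context $X_{i,t}$, receives an independently drawn action $A_{i,t}\sim\pi_t(X_{i,t},\cdot)$, and yields a reward $R_{i,t}\in[0,1]$. The algorithm knows $n$, $T$ and the required tolerance. It may use its own random seed, which we count as part of the history.

An *environment* $P$ is a distribution of one individual's potential contexts and rewards under all action sequences. As in [16], individuals are drawn independently from $P$ and there is no interference.

The likelihood of the pooled history factorizes over the individuals' potential outcomes. Hence, given that history, the $n$ triples $(X_{i,t},A_{i,t},R_{i,t})$ are independent, and the conditional laws of an individual's context and reward depend only on that individual's own record. Conversely, any such conditional laws define an environment.

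### 2.2 Regret

An environment is *stationary* if the vectors $(X_{i,t},R_{i,t}(1),\dots,R_{i,t}(K))$ are i.i.d. over $i$ and $t$ and do not depend on past actions. In that case let $q^*(x,a)=\mathbb E[\mathbf 1\{X_{i,t}=x\}R_{i,t}(a)]$. For any real array $q$, write $\Delta_q(x,a)=\max_bq(x,b)-q(x,a)$. The regret of an algorithm is

$$
\mathrm{Reg}=\sup_{P\text{ stationary}}\ \sum_{t=2}^T\mathbb E_P\sum_{x,a}\pi_t(x,a)\,\Delta_{q^*}(x,a).
$$

We omit the first decision time because no data are available then. Including it would add at most $1$.

### 2.3 Replicability

A tilde marks a quantity from an independent replication, with new individuals and a new seed. The following are finite-sample versions of Definitions 3 and 1 of [16].

**Definition 1 (Replicable policies).** An algorithm has *$\rho$-replicable policies* if $\mathbb P_P(\|\pi_t-\tilde\pi_t\|_\infty>\rho)\le0.05$ for every environment $P$ and every $t$.

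**Definition 2 (Replicable average reward).** Let $\hat\theta=(nT)^{-1}\sum_{i,t}R_{i,t}$. An algorithm has a *$\rho$-replicable average reward* if $\mathbb P_P(|\hat\theta-\tilde\theta|>\rho)\le0.05$ for every environment $P$.

Throughout, $\ell=\log(nT)$ and $\lambda=\log(T/\rho)$. We write $[z]_a^b$ for $z$ clipped to $[a,b]$. Operations on arrays are entrywise. Constants are not optimized.

## 3. Non-Replicability of Low-Regret Algorithms

### 3.1 Lower bound

**Theorem 3.1 (Regret under replicable policies).** *There is an absolute constant $c>0$ such that, for $n\ge1$, $T\ge10$ and $0<\rho\le1/12$, every algorithm with $\rho$-replicable policies satisfies the following.*

*(a) In every design, $\mathrm{Reg}\ge c\min\{T,\ \sqrt T/(\rho\sqrt n)\}$.*

*(b) In every larger design,*
$$
\mathrm{Reg}\ge c\min\Big\{T,\ \frac{T^{2/3}}{\rho\sqrt n\,\lambda^{1/6}}\Big\}.
$$

*(c) In every design, $\mathrm{Reg}\ge cT$ if $\rho\sqrt n\le c$.*

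See Appendix A for the proof. Part (a) uses only stationary environments and is the known trade-off. Part (b) is the main lower bound.

### 3.2 A misspecified environment with a dose threshold

We describe the idea behind part (b) for three actions, ignoring logarithms. Let $\delta$ be a large multiple of $\mathrm{Reg}/T$. If one action is best by a margin $\delta$, the algorithm must mostly choose it.

One can pass from an environment favoring action 1 to one favoring action 2 in about $\delta\sqrt{nT}$ steps, each too small for the trial to detect. A replicable policy moves by $O(\rho)$ per step, so there must be at least of order $1/\rho$ steps. This gives part (a).

Carryover provides a shorter passage. Call the number of times an individual receives action 3 during the first $m$ decision times their *dose*. Consider a sequence of stationary environments in which action 3 worsens by $\delta$ at each step, while the best action alternates between 1 and 2. After $T/m$ steps, low regret forces the typical dose to fall by order $m$. Hence two neighbors $Q,Q'$ in the sequence have typical doses that differ by order $m^2/T$.

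Everyone is randomized from the same policy, so individual doses lie within about $\sqrt m$ of the population dose. Once $m\gg T^{2/3}$, an individual's own dose therefore reveals which of the two doses the algorithm assigned. Now let rewards after time $m$ follow

$$
Q\ \text{ if the individual's dose exceeds a threshold},\qquad Q'\ \text{ otherwise}.
$$

If the first $m$ times follow $Q$, then with constant probability the whole trial looks like $Q$. The same holds for $Q'$. To pass between these two environments we need only change the first $m$ times, which takes $\delta\sqrt{nm}$ steps. Requiring $\delta\sqrt{nm}\gtrsim1/\rho$ gives part (b).

The misspecification is small. All mean rewards in this construction are within $2\delta$ of one stationary environment.

## 4. Replicable Bandits with Nearly Minimal Regret

Our algorithms hold the policy fixed on each epoch $E_k=\{2^k,\dots,2^{k+1}-1\}$, truncated at $T$, and use the uniform policy on $E_0=\{1\}$. Define

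$$
U_{i,k}(x,a)=2^{-k}\sum_{t\in E_k}\mathbf 1\{X_{i,t}=x,A_{i,t}=a\}R_{i,t},
$$

$$
b_k=2\sqrt{\ell/2^k},\qquad e_k=\frac{C_1\ell}{\sqrt{n2^k}},\qquad J=\frac{16\sqrt K}{\rho}.
$$

Here $C_1$, and $C_2$ below, are sufficiently large constants depending only on $K$ and $|\mathcal X|$. For a temperature $\varepsilon>0$, the inverse gap weighted policy of an array $q$ is

$$
p_q(x,a)=\frac{u_q(x,a)}{\sum_bu_q(x,b)},\qquad u_q=\frac{\varepsilon}{\varepsilon+\Delta_q}.
$$

### 4.1 Replicability in stationary environments only

As a baseline, we record that a standard algorithm [14], run at a higher temperature, attains the first row of Table 1. After epoch $k$, let $\hat q_k$ be $n^{-1}\sum_iU_{i,k}$ divided by that epoch's policy. In epoch $k+1$, use $p_{\hat q_k}$ with temperature $64K^2e_k/\rho$.

**Proposition 4.1 (Stationary baseline).** *For $T\ge8$ and $0<\rho\le1$, this algorithm satisfies the inequality of Definition 1 in every stationary environment. It has $\mathrm{Reg}\le C\ell\sqrt T/(\rho\sqrt n)$, where $C$ depends only on $K$ and $|\mathcal X|$.*

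### 4.2 General designs

The next algorithm learns for about $T^{2/3}$ decision times and then freezes its policy. It gives each candidate stationary model a continuous score. A candidate scores well only if it predicts the rewards that would have been seen under *every nearby policy*. We check this by importance weighting. The check guards against carryover, because another replication may have used one of those nearby policies.

Set

$$
L=\lfloor\tfrac23\log_2T\rfloor-1,\qquad J_k=(L+2-k)J,\qquad r_k=2J_0e_{k-1},\qquad\varepsilon=C_2\ell J_0e_0 .
$$

The candidates form the grid $\mathcal Q$ of arrays with entries in $\{0,\frac1{nT},\dots,1\}$. For $1\le k\le L+1$, the neighbors of $q\in\mathcal Q$ are

$$
\mathcal N_k(q)=\{s\in\mathcal Q:\ \|p_s(q-s)\|_\infty\le r_k\}.
$$

After epoch $k\in\{0,\dots,L\}$, the algorithm takes three steps.

1. **Estimate residuals.** Let $\hat m_0=\frac Kn\sum_iU_{i,0}$. For $k\ge1$ and $s\in\mathcal Q$, let
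$$
\hat m_k(s)=\frac1n\sum_{i=1}^n\Bigg(\prod_{t=2}^{2^{k+1}-1}\frac{p_s(X_{i,t},A_{i,t})}{\pi_t(X_{i,t},A_{i,t})}\Bigg)\big[U_{i,k}-p_ss\big]_{-b_k}^{b_k}.
$$

2. **Score candidates.** Let $d_0(q)=\|\hat m_0-q\|_\infty/e_0$. For $k\ge1$, let
$$
d_k(q)=\max\Big\{d_{k-1}(q),\ \max_{s\in\mathcal N_k(q)}\|\hat m_k(s)-p_s(q-s)\|_\infty/e_k\Big\}.
$$
The score of $q$ is $\phi_k(q)=[(J_k-d_k(q))/J]_0^1$.

3. **Form the policy.** If $k<L$, then in epoch $k+1$ use $\pi(x,a)=v(x,a)^2/\sum_bv(x,b)^2$, where
$$
v(x,a)=\max_{q\in\mathcal Q}\Big\{\phi_k(q)\sqrt{u_q(x,a)}\Big\}+1-\max_{q\in\mathcal Q}\phi_k(q).
$$
If $k=L$, replace $\sqrt{u_q(x,a)}$ by $\mathbf 1\{\Delta_q(x,a)=0\}$ and use the resulting policy until time $T$.

We prove a guarantee stronger than Definition 1. Call an algorithm *$\rho$-stable* if, for every environment $P$, there are non-random policies $\pi_t^*$ such that

$$
\mathbb P_P\Big(\max_{t,x}\big\|\sqrt{\pi_t(x,\cdot)}-\sqrt{\pi_t^*(x,\cdot)}\big\|_2\le\rho/4\Big)\ge1-\frac1{nT}.\tag{1}
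$$

Since $|\pi-\tilde\pi|\le2|\sqrt\pi-\sqrt{\tilde\pi}|$, a $\rho$-stable algorithm has $\rho$-replicable policies whenever $nT\ge40$.

**Theorem 4.2 (General designs).** *There is a constant $C$, depending only on $K$ and $|\mathcal X|$, such that the following holds. If $T\ge8$ and $C\ell^{3/2}/\sqrt n\le\rho\le1$, then the algorithm above is $\rho$-stable, has $\rho$-replicable policies, and satisfies*
$$
\mathrm{Reg}\le C\ell^3\,\frac{T^{2/3}}{\rho\sqrt n}.
$$

### 4.3 The two-arm design

The example of Section 3.2 needs the algorithm to act on one comparison while it is still learning another. With two arms this can be avoided. The following algorithm stops using new data no later than it departs from uniform randomization.

Here let $L=\lfloor\log_2T\rfloor$ and $h=L+3$. For $0\le k<L$, define

$$
Z_k=\frac1{Je_k}\cdot\frac1n\sum_i\big[U_{i,k}(1)-U_{i,k}(2)\big]_{-2b_k}^{2b_k},\qquad\Gamma_k=\max_{j\le k}\{|Z_j|+k-j\},
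$$

with $\Gamma_{-1}=0$. The weight given to epoch $j$ is $w_j=[h-\Gamma_{j-1}]_0^1$. Put

$$
G_k^\pm=\max_{j\le k}\min\big\{w_j,\ [\pm Z_j+k-j-h]_0^1\big\}.
$$

In epoch $k+1$, use $\pi(a)\propto v(a)^2$ with $v=(1+G_k^+-G_k^-,\ 1-G_k^++G_k^-)$.

**Theorem 4.3 (Two arms).** *There is an absolute constant $C$ such that the following holds in the two-arm design. If $T\ge8$ and $C\ell^{3/2}/\sqrt n\le\rho\le1$, then this algorithm is $\rho$-stable, has $\rho$-replicable policies, and satisfies $\mathrm{Reg}\le C\ell^2\sqrt T/(\rho\sqrt n)$.*

See Appendix B for the proofs of the results in this section.

## 5. Statistical Analyses after the Trial

The purpose of replicable policies in [16] is to obtain replicable estimates. One might hope that asking only for a replicable average reward is cheaper. At the same tolerance it is more expensive, by a factor of about $\sqrt T$. An individual who is randomized $T$ times can respond to a change of order $1/\sqrt T$ in the policy, so carryover magnifies small differences between replications.

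**Theorem 5.1 (Regret under a replicable average reward).** *There are absolute constants $c>0$ and $T_0$ such that, for $n\ge1$, $T\ge T_0$ and $0<\rho\le1/3072$, every algorithm with a $\rho$-replicable average reward satisfies the following.*

*(a) In every design, $\mathrm{Reg}\ge c\min\{T,\ T/(\rho\sqrt{n\lambda})\}$.*

*(b) In every larger design, $\mathrm{Reg}\ge c\min\{T,\ T^{7/6}/(\rho\sqrt n\,\lambda^{2/3})\}$.*

*(c) In every design, $\mathrm{Reg}\ge cT$ if $\rho\sqrt{n\lambda/T}\le c$.*

This theorem does not assume that the policies replicate.

**Theorem 5.2 (Matching algorithms).** *There are constants $c,C>0$, depending only on $K$ and $|\mathcal X|$, such that the following holds. If $T\ge8$ and $C\ell^{3/2}\sqrt{T/n}\le\rho\le1$, then the algorithm of Section 4.2, run with tolerance $c\rho/\sqrt T$, has a $\rho$-replicable average reward and $\mathrm{Reg}\le C\ell^3T^{7/6}/(\rho\sqrt n)$. In the two-arm design, the same holds for the algorithm of Section 4.3, with $\mathrm{Reg}\le C\ell^2T/(\rho\sqrt n)$.*

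We now return to the asymptotic definitions of [16]. A sequence of algorithms has *replicable policies* if $\sup_P\max_t\mathbb P_P(\|\pi_t-\tilde\pi_t\|_\infty>\epsilon)\to0$ for each $\epsilon>0$. It has a *replicable average reward* if $\sup_P\mathbb P_P(|\hat\theta-\tilde\theta|>\epsilon)\to0$ for each $\epsilon>0$. Both suprema are over all environments.

**Corollary 5.3 (Growing horizon).** *Fix a larger design and $\alpha>0$. Let $T=\lceil n^\alpha\rceil$ and $n\to\infty$.*

*(a) Replicable policies force $\mathrm{Reg}\ge T^{2/3}n^{-1/2-o(1)}$, and are achievable with $\mathrm{Reg}\le T^{2/3}n^{-1/2+o(1)}$.*

*(b) If $\alpha<1$, the same holds for a replicable average reward, with $T^{7/6}$ in place of $T^{2/3}$. If $\alpha>1$, a replicable average reward forces regret of order $T$.*

See Appendix C for the proofs.

## 6. Discussion and Open Questions

In this work we determined, up to logarithmic factors, the regret cost of making a pooled bandit replicable under arbitrary carryover. In stationary environments, smoothing the allocation function attains the square-root rate. Once carryover is allowed and the design has more than one comparison to learn, no algorithm that uses a common policy can keep that rate. Several questions remain.

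**Limited carryover.** Our dose threshold is remembered for the rest of the trial. We do not know how the exponents change when carryover lasts for a bounded time or fades.

**Individualized randomization.** The lower bounds use the fact that individual doses concentrate around a common value. They do not cover designs in which an action may depend on the individual's own record other than through the context supplied by the environment.

**Practical algorithms.** The algorithm of Section 4.2 searches a grid whose size is exponential in the number of cells, and it is intended only to establish the rate. The sharp logarithms, and the dependence on $K$ and $|\mathcal X|$, are open.

## Appendix A. Proofs for Section 3

### A.1 Notation

Fix an algorithm and $T\ge10$. We use the same symbol for an environment and for the law of the trial under it. Let $I=\{\lfloor T/4\rfloor+1,\dots,\lfloor T/2\rfloor\}$, so that $|I|\ge T/5$.

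A *chain of length $M$* consists of environments $P_0,\dots,P_M$ and a cell $(x^\circ,a^\circ)$ with three properties.

1. In every $P_s$, each context is drawn independently of the past and equals $x^\circ$ with the same probability $w\in\{1/2,1\}$.
2. Consecutive trial laws are within $0.05$ in total variation.
3. The average $F=|I|^{-1}\sum_{t\in I}\pi_t(x^\circ,a^\circ)$ satisfies $P_0(F\ge11/12)\ge1/4$ and $P_M(F\le1/12)\ge1/4$.

All rewards in this appendix are Bernoulli with means in $[1/4,3/4]$. Two such laws whose means differ by $\gamma$ have Kullback–Leibler divergence at most $6\gamma^2$. Suppose two trials differ only in the conditional means of $d$ rewards, each by at most $\gamma$. The chain rule and Pinsker's inequality then give

$$
\mathrm{TV}\le\gamma\sqrt{3d}.\tag{2}
$$

### A.2 Helpful lemmas

**Lemma A.1 (Low regret gives short chains).** *Suppose $\mathrm{Reg}\le r$, where $0<r\le T/12000$. Put*
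$$
\delta=3000r/T,\qquad\kappa=1+\log(1+nT\delta^2),\qquad m=\lceil20T^{2/3}\kappa^{1/3}\rceil .
$$
*Then there are chains of length at most (i) $\lceil35\delta\sqrt{nT}\rceil$, (ii) $\lceil32\sqrt n\rceil$ and, in a larger design, (iii) $\lceil70\delta\sqrt{nm}\rceil$.*

*Proof.* Note that $\delta\le1/4$. Consider a stationary environment $Q$ in which $x^\circ$ has probability at least $1/2$. Let $B$ be a set of cells at $x^\circ$ such that every other cell at $x^\circ$ has mean reward at least $\delta$ below the best one. Write $\bar\pi(B)=|I|^{-1}\sum_{t\in I}\sum_{(x,a)\in B}\pi_t(x,a)$. Then $r\ge(\delta T/10)\,\mathbb E_Q[1-\bar\pi(B)]$, and Markov's inequality gives

$$
Q\big(\bar\pi(B)\ge11/12\big)\ge0.96.\tag{3}
$$

**Part (i).** Use a constant context. For $b=1,2$, let $Q^b$ have means $\frac12+\delta\mathbf 1\{a=b\}$. Interpolate the means linearly in $M=\lceil35\delta\sqrt{nT}\rceil$ steps. By (2) and (3), this is a chain with $a^\circ=1$.

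**Part (ii).** Under $P_s$, give each individual a hidden type, equal to 1 with probability $\cos^2(s\omega)$ and to 2 otherwise. Here $\omega$ is a right angle divided by $M$. An individual of type $b$ follows $Q^b$. The endpoints are $Q^1$ and $Q^2$.

Consecutive laws of the type vector have Hellinger affinity $\cos^n\omega$. Their total variation distance is therefore at most $\sqrt{1-\cos^{2n}\omega}\le\omega\sqrt n$, which is at most $0.05$ for $M=\lceil32\sqrt n\rceil$. The trial is generated from the types by a fixed kernel, so it obeys the same bound.

**Part (iii).** Let $j_*=\lceil T/m\rceil$. If $m>T/4$, the chain from part (i) is short enough. So assume $m\le T/4$, which gives $j_*\le2T/m$. If $j_*\delta>1/4$, then $\delta>m/(8T)$ and $70\delta\sqrt{nm}\ge32\sqrt n$, so the chain from part (ii) is short enough. Hence assume also that $j_*\delta\le1/4$.

*Step 1: A sequence of stationary environments.* There are two cases.

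- If $K\ge3$, use a constant context $x^\circ$. Split its cells into three groups, with actions $\{1\}$, $\{2\}$ and $\{3,\dots,K\}$.
- If $K=2$, draw contexts uniformly from two values $x^\circ,x'$.

In both cases let $B_0=\{(x^\circ,1)\}$, and let $Q_0$ be stationary with means $\frac12+\delta\mathbf 1_{B_0}$. The population dose of a set $\mathcal D$ of cells is

$$
N=\sum_{t\le m}\sum_{(x,a)\in\mathcal D}\mathbb P(X_{i,t}=x)\,\pi_t(x,a).
$$

In the first case the doses of the three groups sum to $m$. In the second, the doses of the two cells at $x'$ sum to $m/2$. We can therefore choose $\mathcal D$, a group or a cell at $x'$ respectively, with $Q_0(N\ge m/4)\ge1/3$.

In the first case, let $B_1,B_2,\dots$ alternate between the two groups other than $\mathcal D$, starting with $B_1\ne B_0$. In the second, let $B_0,B_1,\dots$ alternate between the two cells at $x^\circ$. For $0\le j\le j_*$, let $Q_j$ be stationary with means

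$$
\mu_j=\tfrac12+\delta\mathbf 1_{B_j}-j\delta\mathbf 1_{\mathcal D}.
$$

These means lie in $[1/4,3/4]$, and $\|\mu_j-\mu_{j+1}\|_\infty\le2\delta$. Inequality (3) applies to each pair $(Q_j,B_j)$. The sets $B_j$ and $B_{j+1}$ are disjoint, and at least one of them is a single cell.

*Step 2: Two neighbors with different doses.* Under $Q_{j_*}$, each cell of $\mathcal D$ is at least $j_*\delta$ worse than the best cell at its context. Thus

$$
\mathbb E_{Q_{j_*}}N\le1+\frac r{j_*\delta}\le1+\frac m{3000}\le\frac m{16},
$$

and $Q_{j_*}(N\le m/8)\ge1/2$. Put $y_0=m/4$ and $y_{j_*}=m/8$. For $0<j<j_*$, let $y_j$ be a median of $N$ under $Q_j$. Some $j<j_*$ then satisfies

$$
y_j-y_{j+1}\ge\frac{m}{8j_*}\ge\frac{m^2}{16T},\qquad Q_j(N\ge y_j)\ge\frac13,\qquad Q_{j+1}(N\le y_{j+1})\ge\frac12 .
$$

Fix this $j$, and let $\tau=(y_j+y_{j+1})/2$.

*Step 3: The chain.* Let $N_i=\sum_{t\le m}\mathbf 1\{(X_{i,t},A_{i,t})\in\mathcal D\}$ and $M=\lceil70\delta\sqrt{nm}\rceil$. Define $P_s$ as follows.

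- For $t\le m$, the means are $(1-s/M)\mu_j+(s/M)\mu_{j+1}$.
- For $t>m$, individual $i$ has means $\mu_j$ if $N_i>\tau$, and $\mu_{j+1}$ otherwise.

The threshold $\tau$ is non-random, and each individual's rewards depend only on their own record. So $P_s$ is a valid environment. Consecutive environments differ in $nm$ conditional means, each by at most $2\delta/M$. By (2), their total variation distance is at most $0.05$.

*Step 4: The endpoints.* The difference $N_i-N$ is a sum of $m$ martingale differences, each with conditional range of length 1. Let $\mathcal E=\{N\ge y_j\}$, and let $n'$ count the individuals with $N_i\le\tau$. On $\mathcal E$, each of them has $N_i-N\le-m^2/(32T)$. The Azuma–Hoeffding inequality gives

$$
\mathbb E[n'\mathbf 1_{\mathcal E}]\le n\exp\big(-m^3/(512T^2)\big)\le ne^{-15\kappa}.
$$

The laws $P_0$ and $Q_j$ agree through time $m$. Given that history, they differ in at most $n'T$ later means, each by at most $2\delta$. Applying (2) conditionally, followed by Jensen's inequality and (3), we get

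$$
P_0\big(\mathcal E\cap\{\bar\pi(B_j)\ge\tfrac{11}{12}\}\big)\ge\tfrac13-0.04-\sqrt{12nT\delta^2e^{-15\kappa}}\ge\tfrac14 .
$$

The last step uses $nT\delta^2\le e^\kappa$ and $\kappa\ge1$. The same argument on $\{N\le y_{j+1}\}$ compares $P_M$ with $Q_{j+1}$ and gives $P_M(\bar\pi(B_{j+1})\ge11/12)\ge1/4$.

If $B_j$ is a single cell, take it as $(x^\circ,a^\circ)$. Otherwise take $B_{j+1}$ and reverse the chain. ∎

**Lemma A.2 (A chain contains a variable trial).** *Let $P_0,\dots,P_M$ be a chain and $Z$ a real statistic. Suppose $P_0(Z\ge z_0)\ge p$ and $P_M(Z\le z_M)\ge p$, where $z_0>z_M$ and $p\le1/2$. Then for some $s$ and $y$,*
$$
P_s(Z\le y)\ge p\qquad\text{and}\qquad P_s\big(Z\ge y+(z_0-z_M)/M\big)\ge p-0.05 .
$$

*Proof.* For $0<s<M$, let $z_s$ be a median of $Z$ under $P_s$. Choose $s\ge1$ with $z_{s-1}-z_s\ge(z_0-z_M)/M$, and put $y=z_s$. Then $P_s(Z\le y)\ge p$ and $P_s(Z\ge z_{s-1})\ge P_{s-1}(Z\ge z_{s-1})-0.05\ge p-0.05$. ∎

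We also use a consequence of Fubini's theorem. If $\tilde Z$ is an independent copy of $Z$, then

$$
\mathbb P(|Z-\tilde Z|>\rho)\le0.05\quad\Longrightarrow\quad\mathbb P(|Z-z|\le\rho)\ge0.95\ \text{ for some constant }z.\tag{4}
$$

### A.3 Main proof of Theorem 3.1

We first show that every chain has length $M\ge1/(6\rho)$. Write $F_t=\pi_t(x^\circ,a^\circ)$. By Markov's inequality, each of

$$
P_0(F_t<2/3\mid F\ge11/12)\qquad\text{and}\qquad P_M(F_t>1/3\mid F\le1/12)
$$

has average at most $1/4$ over $t\in I$. So for some $t$ both are at most $1/2$. For that $t$, we have $P_0(F_t\ge2/3)\ge1/8$ and $P_M(F_t\le1/3)\ge1/8$.

Lemma A.2 gives one environment and two events, each of probability at least $0.075$, on which the values of $F_t$ are at least $1/(3M)$ apart. Both events meet the event in (4). Hence $1/(3M)\le2\rho$.

If $\mathrm{Reg}>T/12000$, all three claims hold. Otherwise apply Lemma A.1 with $r=\mathrm{Reg}$. This value is positive, since otherwise part (i) with a small $r$ would give a chain of length 1.

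Because $1/(6\rho)\ge2$, the inequality $\lceil z\rceil\ge1/(6\rho)$ implies $z\ge1/(12\rho)$. Part (i) of the lemma now gives (a). Part (ii) gives $\rho\sqrt n\ge1/384$, which proves (c).

For (b), we may assume $r\le T/(\rho\sqrt n)$. Then $\kappa\le C\lambda$, and part (iii) gives $(r/T)\sqrt n\,T^{1/3}\lambda^{1/6}\ge c/\rho$. ∎

## Appendix B. Proofs for Section 4

### B.1 Helpful lemmas

**Lemma B.1 (Smoothness of inverse gap weighting).** *Let $q,s$ be real arrays with $\|p_s(q-s)\|_\infty\le r$, and suppose $\eta=Kr/\varepsilon\le1/4$. Then*
$$
|\Delta_q-\Delta_s|\le2\eta(\varepsilon+\Delta_s),\qquad|\log(u_q/u_s)|\le4\eta,\qquad|\log(p_q/p_s)|\le8\eta .
$$

*Proof.* We have $u_s/K\le p_s\le u_s$, so $|q-s|\le\eta(\varepsilon+\Delta_s)$. Fix a context. Evaluating at a maximizer of $s$ gives $\max q\ge\max s-\eta\varepsilon$. Every action also satisfies $q\le\max s-\Delta_s+\eta(\varepsilon+\Delta_s)\le\max s+\eta\varepsilon$. Thus the maxima differ by at most $\eta\varepsilon$, which proves the first claim. It follows that $u_s/u_q\in[1-2\eta,1+2\eta]$, which gives the other two. ∎

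The next two lemmas concern the algorithm of Section 4.2. Put

$$
\eta_k=\frac{Kr_k}{\varepsilon}=\frac{2K\,2^{-(k-1)/2}}{C_2\ell},
$$

and take $C_2$ large enough that $\eta_1\le1/12$. Say that $s\in\mathcal Q$ is *covered through epoch $k$* if $\|\log(\pi_t/p_s)\|_\infty\le12\eta_j$ for all $t\in E_j$ and all $1\le j\le k$.

**Lemma B.2 (Scores control the policy).** *The following hold for every history.*

*(a) If $0\le k\le L$ and $d_k(q),d_k(s)\le J_0$, then $s\in\mathcal N_{k+1}(q)$.*

*(b) If $1\le k\le L$ and $\phi_{k-1}(q)=1$, then every $s\in\mathcal N_k(q)$ is covered through epoch $k$.*

*Proof.* (a) For $k=0$, we have $\|q-s\|_\infty\le2J_0e_0=r_1$. For $k\ge1$, induction gives $s\in\mathcal N_k(q)$, and trivially $s\in\mathcal N_k(s)$. Hence

$$
\|p_s(q-s)\|_\infty\le\|\hat m_k(s)-p_s(q-s)\|_\infty+\|\hat m_k(s)\|_\infty\le2J_0e_k=r_{k+1}.
$$

(b) Scores are non-increasing in $k$, so $\phi_{j-1}(q)=1$ for all $1\le j\le k$. Fix such a $j$. By (a), every candidate with positive score after epoch $j-1$ lies in $\mathcal N_j(q)$. By Lemma B.1, the array $v$ used in epoch $j$ therefore satisfies $u_q\le v^2\le e^{4\eta_j}u_q$. Thus $\|\log(\pi_t/p_q)\|_\infty\le4\eta_j$ on $E_j$.

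Finally, $s\in\mathcal N_k(q)\subseteq\mathcal N_j(q)$ gives $\|\log(p_q/p_s)\|_\infty\le8\eta_j$. ∎

Fix an environment $P$, and let $m_0=\mathbb E\hat m_0$. For $k\ge1$, let $m_k(s)$ be the mean of $[U_{i,k}-p_ss]_{-b_k}^{b_k}$ for an individual who is randomized uniformly at time 1 and by $p_s$ afterward. These quantities are non-random.

**Lemma B.3 (Concentration in every environment).** *With probability at least $1-1/(nT)$, the following event $\mathcal G$ holds: $\|\hat m_0-m_0\|_\infty\le e_0$, and $\|\hat m_k(s)-m_k(s)\|_\infty\le e_k$ whenever $1\le k\le L$ and $s$ is covered through epoch $k$.*

*Proof.* The bound on $\hat m_0$ is Hoeffding's inequality. Now fix $k\ge1$, $s$ and a cell.

The policy $\pi_t$ is determined before time $t$. Modify the algorithm so that it switches permanently to $p_s$ the first time its policy would violate coverage. The two algorithms can be coupled to agree through epoch $k$ whenever $s$ is covered. We may therefore assume that coverage always holds.

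*The weights are bounded with high probability.* Let $W_{i,t}$ be the product of importance ratios through time $t$. The increments of $\log W_{i,t}$ have non-positive conditional mean and are bounded by $12\eta_j$ on $E_j$. Since $L\le\ell$,

$$
\sum_{j=1}^L2^j(12\eta_j)^2\le\frac{1152K^2}{C_2^2\ell}.
$$

By the maximal Azuma–Hoeffding inequality, the probability that some $\log W_{i,t}$ reaches 1 is at most $n\exp(-C_2^2\ell/(2304K^2))$.

*A product martingale.* Let $V_{i,t}$ be the conditional mean of the clipped statistic given individual $i$'s record through time $t$, computed under the policy that defines $m_k(s)$. Then $W_{i,t}V_{i,t}-m_k(s)$ is a mean-zero martingale for the pooled history.

Stop this martingale when $\log W_{i,t}$ first reaches 1, and call the result $Y_{i,t}$. Its absolute value is at most $B=9b_k$. Given the pooled history, the next increments are independent across $i$. Hence $\prod_i(1+\gamma Y_{i,t})$ is a martingale with mean 1 for every real $\gamma$.

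We now use Azuma's argument for multiplicative systems [3]. By convexity, $e^{\zeta y}\le\cosh(\zeta B)+(y/B)\sinh(\zeta B)$ for $|y|\le B$. So the terminal values $Y_i$ satisfy

$$
\mathbb E\exp\Big(\zeta\sum_iY_i\Big)\le\cosh^n(\zeta B)\le e^{n\zeta^2B^2/2}.
$$

It follows that $\mathbb P(|n^{-1}\sum_iY_i|>e_k)\le2\exp(-C_1^2\ell/648)$. If no martingale is stopped, this average is exactly the chosen entry of $\hat m_k(s)-m_k(s)$.

A union bound over the at most $LK|\mathcal X|(nT+1)^{K|\mathcal X|}$ choices finishes the proof for large $C_1$ and $C_2$. ∎

### B.2 Main proof of Theorem 4.2

**Stability.** Take two histories in $\mathcal G$. We claim that, for all $k$ and $q$,

$$
\big|\min\{d_k(q),J_k\}-\min\{\tilde d_k(q),J_k\}\big|\le2.\tag{5}
$$

For $k=0$, this follows from $\|\hat m_0-\tilde m_0\|_\infty\le2e_0$. For $k\ge1$, it is trivial unless one of the two values is below $J_k-2$. Say $d_k(q)<J_k-2$.

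By induction, $d_{k-1}(q)$ and $\tilde d_{k-1}(q)$ differ by at most 2, and both are below $J_k=J_{k-1}-J$. So $q$ has score 1 after epoch $k-1$ in both histories. By Lemma B.2(b), every $s\in\mathcal N_k(q)$ is covered in both. Hence $\|\hat m_k(s)-\tilde m_k(s)\|_\infty\le2e_k$ for all such $s$, which proves (5).

By (5), the scores in the two histories differ by at most $2/J$. The entries of $v$ therefore differ by at most $4/J$.

For each $x$, we have $\max_av(x,a)=1$, so $\|v(x,\cdot)\|_2\ge1$. Thus $\sqrt{\pi(x,\cdot)}$ is the Euclidean projection of $v(x,\cdot)$ onto the unit ball. Projection is 1-Lipschitz, so the two square-root policies differ by at most $4\sqrt K/J=\rho/4$. Taking $\pi_t^*$ from one fixed history in $\mathcal G$ proves (1).

**Regret.** Let $P$ be stationary, and choose $q^\circ\in\mathcal Q$ with $\|q^\circ-q^*\|_\infty\le1/(nT)$. We claim that on $\mathcal G$, $d_k(q^\circ)\le2$ for all $k$. Since $J_k\ge2J$, this implies $\phi_k(q^\circ)=1$.

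The case $k=0$ holds because $m_0=q^*$. Let $k\ge1$ and $s\in\mathcal N_k(q^\circ)$. By induction and Lemma B.2(b), $s$ is covered through epoch $k$. The assumed lower bound on $\rho$ gives

$$
\|p_s(q^*-s)\|_\infty\le r_k+\frac1{nT}\le\frac{b_k}2 .
$$

Under $p_s$, each entry of $U_{i,k}$ is an average of $2^k$ i.i.d. variables in $[0,1]$, and $U_{i,k}$ has mean $p_sq^*$. By Hoeffding's inequality, a given entry of $U_{i,k}-p_ss$ is clipped with probability at most $2(nT)^{-2}$. Clipping changes it by at most 1. Hence $\|m_k(s)-p_s(q^\circ-s)\|_\infty\le e_k$, and the claim follows from the definition of $\mathcal G$.

In epochs $1,\dots,L$, the candidate $q^\circ$ is covered, so $\pi_t\le3u_{q^\circ}$. Therefore $\sum_{x,a}\pi_t\Delta_{q^\circ}\le3K|\mathcal X|\varepsilon$. These epochs contain at most $T^{2/3}$ decision times.

The final policy uses a cell only if $\Delta_q=0$ there for some $q$ with $\phi_L(q)>0$. Lemma B.2(a) gives $q^\circ\in\mathcal N_{L+1}(q)$. By Lemma B.1, that cell has $\Delta_{q^\circ}\le2\eta_{L+1}(\varepsilon+\Delta_{q^\circ})$, and so $\Delta_{q^\circ}\le4Kr_{L+1}$.

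The grid error and the complement of $\mathcal G$ contribute $O(1/n)$. Using $J_0\le C\ell/\rho$ and $2^L\ge T^{2/3}/4$, we obtain

$$
\mathrm{Reg}\le C\big(T^{2/3}\varepsilon+Tr_{L+1}+1/n\big)\le C'\ell^3\frac{T^{2/3}}{\rho\sqrt n}.\qquad∎
$$

### B.3 Proof of Theorem 4.3

**Stability.** Couple the trial to one that always randomizes uniformly, so that the two agree until the algorithm first uses a non-uniform policy. Mark quantities computed from the uniform trial by $\circ$.

Let $k_1$ be the first $k$ with $\Gamma_k^\circ>h$, or $\infty$ if there is none. For $k<k_1$, induction gives $G_k^\pm=0$, so epoch $k+1$ is uniform. Thus $Z_j=Z_j^\circ$ for $j\le k_1$. For $j>k_1$, we have $w_j=w_j^\circ=0$. The actual policies therefore equal the policies computed from $(Z_k^\circ)$. From now on we use this sequence and drop the mark.

Individuals are i.i.d. in the uniform trial. By Hoeffding's inequality, with probability at least $1-1/(nT)$,

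$$
|Z_k-\mathbb EZ_k|\le1/J\quad\text{for all }k.\tag{6}
$$

Each $G_k^\pm$ is 1-Lipschitz in $(Z_j)$ for the supremum norm, and $\|v\|_2\ge1$. So (1) holds with $\pi^*$ computed from $(\mathbb EZ_k)$.

**Regret.** In a stationary environment, suppose by symmetry that action 1 is better by $\Delta\ge0$. In the uniform trial, $U_{i,k}(1)-U_{i,k}(2)$ has mean $\Delta/2$. It deviates from its mean by more than $b_k$ with probability at most $2(nT)^{-2}$.

Shifting this variable down to have mean $\min\{\Delta/2,b_k\}$ can only lower its clipped value. Its clipped mean is thus at least $\min\{\Delta/2,b_k\}-e_k$. On the event (6), it follows that

$$
Z_k\ge\frac{\min\{\Delta/2,b_k\}}{Je_k}-1 .\tag{7}
$$

In particular $G_k^-=0$ for all $k$. If $G_k^+=1$, then epoch $k+1$ has no regret. Suppose instead that $G_k^+<1$, and put $k'=\max\{k-1,0\}$.

We claim that $w_{k'}=1$. Otherwise there is a first $j_0\le k-2$ with $\Gamma_{j_0}>h-1$. Some $j\le j_0$ then has $|Z_j|+j_0-j>h-1$, and $w_j=1$ by the choice of $j_0$. Here $|Z_j|>2$, so $Z_j>0$ by (7). But then $Z_j+k-j-h>1$ and $G_k^+=1$, a contradiction.

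Since $w_{k'}=1$ and $G_k^+<1$, we have $Z_{k'}<h+1$. The lower bound on $\rho$ ensures $(h+2)Je_{k'}\le b_{k'}$, so (7) gives $\Delta\le2(h+2)Je_{k'}$. The regret in epoch $k+1$ is therefore at most $C\ell^22^{k/2}/(\rho\sqrt n)$. Sum over $k<L$, and add $1/n$ for the failure of (6). ∎

### B.4 Proof of Proposition 4.1

Fix a stationary environment, and let $\pi^{(k)}$ be the policy in epoch $k$. Given the earlier epochs, the $n2^k$ observations in a complete epoch $k$ are i.i.d. By Hoeffding's inequality, with probability at least $1-0.01/(nT)$, we have $\|\pi^{(k)}(\hat q_k-q^*)\|_\infty\le e_k$ for every complete epoch. Work on this event.

Let $p^{(k)}$ be $p_{q^*}$ at the temperature of epoch $k$, with $p^{(0)}$ uniform. We show by induction that $\|\log(\pi^{(k)}/p^{(k)})\|_\infty\le\rho/4$.

The temperatures decrease, so $p^{(k+1)}\le Kp^{(k)}\le2K\pi^{(k)}$. Hence $\|p^{(k+1)}(\hat q_k-q^*)\|_\infty\le2Ke_k$. Lemma B.1 applies with $\eta=\rho/32$ and completes the induction.

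Two replications are therefore within $\rho$ with probability at least $0.98$. The regret at each time in epoch $k\ge1$ is at most $2K|\mathcal X|$ times that epoch's temperature. Summing over epochs gives the bound. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5.1

Assume $\mathrm{Reg}\le T/12000$, since otherwise there is nothing to prove. Take a shortest chain. By Lemma A.1(ii), its length satisfies $M\le33\sqrt n$. We will show that

$$
M\ge\max\Big\{2,\ \frac{c\sqrt T}{\rho\sqrt\lambda}\Big\}.\tag{8}
$$

**A variable population dose.** Let $S=w|I|F$ and $\gamma=T/(12M)$. Lemma A.2 gives an environment $P$ in the chain and a number $y$ such that

$$
P(S\le y)\ge0.25,\qquad P(S\ge y+\gamma)\ge0.2 .
$$

Let $S_i$ count individual $i$'s visits to the cell $(x^\circ,a^\circ)$ during $I$. Define

$$
\xi_i=S_i-S,\qquad H=\gamma+\min\big\{T,\ 3\sqrt{T\log(2M)}\big\},\qquad\zeta_i=(|\xi_i|-H)_+ .
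$$

Bars denote averages over $i$. The martingale differences that form $\bar\xi$ are orthogonal, so $\mathbb E|\bar\xi|\le\sqrt{T/n}\le396\gamma/\sqrt T$.

If $H\ge T$, then $\zeta_i=0$. Otherwise the Azuma–Hoeffding inequality gives $\mathbb E\zeta_i\le2Te^{-2H^2/T}\le2T(2M)^{-18}\le\gamma/320$. For $T\ge T_0$, Markov's inequality now gives

$$
P\big(|\bar\xi|+2\bar\zeta\le\gamma/4\big)\ge0.95 .
$$

**A reward that responds to the dose.** Let $g(z)=\frac12+[z-y]_{-2H}^{2H}/(4H)$ and $\bar g=n^{-1}\sum_ig(S_i)$. The function $g$ takes values in $[0,1]$, is non-decreasing, and is $1/(4H)$-Lipschitz. Comparing $\xi_i$ with $[\xi_i]_{-H}^H$ shows that

$$
\bar g\le\frac12+\frac{\bar\xi+2\bar\zeta}{4H}\ \text{ on }\{S\le y\},\qquad
\bar g\ge\frac12+\frac{\gamma+\bar\xi-2\bar\zeta}{4H}\ \text{ on }\{S\ge y+\gamma\}.
$$

So there are two events, each of probability at least $0.15$, on which the values of $\bar g$ are at least $\gamma/(8H)$ apart.

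Consider two environments that agree with $P$ through time $\lfloor T/2\rfloor$. Afterward, whatever the action, individual $i$ receives reward $0$ in the first and $g(S_i)$ in the second. Both average rewards are functions of the history through time $\lfloor T/2\rfloor$, which has the same law in the two environments. Their difference is $(\lceil T/2\rceil/T)\,\bar g$.

Apply (4) in both environments. With probability at least $0.9$, this difference lies within $2\rho$ of a constant. That event meets both events above, so $\gamma/(16H)\le4\rho$. Since $\rho\le1/128$, we obtain

$$
\frac{T}{12M}=\gamma\le128\rho\min\big\{T,\ 3\sqrt{T\log(2M)}\big\}.
$$

The first term of the minimum gives $M\ge1/(1536\rho)\ge2$. The second gives the other bound in (8) when $M\le T/\rho$, and that bound is immediate when $M>T/\rho$.

**Conclusion.** Compare (8) with Lemma A.1 for $r=\mathrm{Reg}$, as in Appendix A.3. Parts (i) and (ii) give (a) and (c). For (b), we may assume $r\le T^2/(\rho\sqrt n)$, so that $\kappa\le C\lambda$. Part (iii) then gives $(r/T)\sqrt n\,T^{1/3}\lambda^{1/6}\ge c\sqrt T/(\rho\sqrt\lambda)$. ∎

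### C.2 Proof of Theorem 5.2

Suppose an algorithm is $4\eta$-stable with $\eta\le1/4$, and fix any environment. Let $\nu_t=(1-\eta^2)\pi_t^*+\eta^2/K$. Whenever $\pi_t$ obeys the bound in (1),

$$
|\pi_t-\nu_t|\le2\eta\big(\sqrt{\pi_t^*}+\eta\big),\qquad\nu_t\ge(\pi_t^*+\eta^2)/K .
$$

At every context we therefore have $\mathrm{KL}(\pi_t\|\nu_t)\le\sum_a(\pi_t-\nu_t)^2/\nu_t\le8K^2\eta^2$.

Modify the algorithm to switch permanently to $(\nu_t)$ the first time the bound in (1) would fail. This changes the trial with probability at most $1/(nT)$. By the chain rule, the modified trial has divergence at most $8K^2\eta^2nT$ from the trial that always uses $(\nu_t)$.

In the latter trial, individuals are i.i.d. Let $\theta^\circ$ be the mean of $\hat\theta$ there. By Hoeffding's inequality, the event $\{|\hat\theta-\theta^\circ|>y\}$ has probability at most $2e^{-2ny^2}$ in that trial.

For any laws $P',P''$ and any event $B$, data processing gives $P'(B)\log(1/P''(B))\le\mathrm{KL}(P'\|P'')+\log2$. Thus, under the original algorithm and for $2ny^2>\log2$,

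$$
\mathbb P\big(|\hat\theta-\theta^\circ|>y\big)\le\frac{8K^2\eta^2nT+\log2}{2ny^2-\log2}+\frac1{nT}.\tag{9}
$$

Take $4\eta=c\rho/\sqrt T$ and $y=\rho/2$. For small $c$ and then large $C$, Theorems 4.2 and 4.3 apply at this tolerance, and the right side of (9) is at most $0.025$. Definition 2 follows by a union bound over the two replications. The regret bounds are those of Theorems 4.2 and 4.3. ∎

### C.3 Proof of Corollary 5.3

A replicable sequence satisfies Definition 1 or 2, respectively, with $\rho=1/3072$ for all large $n$. The lower bounds therefore follow from Theorem 3.1(b) and Theorem 5.1(b)–(c).

For the upper bounds, take $\rho=1/\ell$ in Theorem 4.2, and also in Theorem 5.2 when $\alpha<1$. The required probabilities tend to zero uniformly over environments, by (1) and by (9) with $y=\epsilon/2$. ∎
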